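# An Alternating Direction Contraction Method with an Optimal Linear Rate for Structured Variational Inequalities with One Strongly Monotone Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rates for alternating direction methods (ADM) normally rest on a rank condition, polyhedrality or an error bound. We show that none of these is needed if the norm of the correction step is updated. Consider a two-block variational inequality with $m$ linear constraints that has a primal-dual solution. The first operator, on $\Re^n$, is strongly monotone and Lipschitz continuous with condition number $\kappa$. The second is only monotone, with a solvable ADM subproblem. The closed convex sets and the matrices are arbitrary. Given the problem constants and a bound $R$ on the initial distance to a solution, our deterministic method reaches residual $\varepsilon$ within $O((\kappa+m)\ln(R/\varepsilon))$ ADM predictions. It stores $O(m(n+m))$ numbers and uses $O(m(n+m)(\kappa+m)\ln(R/\varepsilon))$ further operations in exact real arithmetic. For $m\ge2$, small $\varepsilon$ and large $n$, the number of predictions is optimal up to a constant factor among deterministic methods that access the first block by operator values and projections.

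**Keywords:** alternating direction method, structured variational inequality, contraction method, variable metric, linear convergence, lower complexity bound

## 1 Introduction

We study the variational inequality (VI)

$$(x^*,y^*)\in\mathcal D,\qquad (x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0,\quad\forall\,(x,y)\in\mathcal D, \tag{1.1}$$

on the set

$$\mathcal D=\{(x,y)\mid x\in\mathcal X,\ y\in\mathcal Y,\ Ax+By=b\}. \tag{1.2}$$

Here $\mathcal X\subset\Re^n$ and $\mathcal Y\subset\Re^{n_2}$ are closed and convex, $b\in\Re^m$ with $m\ge1$, and $f$ and $g$ are monotone. We work with the primal-dual form SVI$(\mathcal W,F)$. It asks for $w^*\in\mathcal W=\mathcal X\times\mathcal Y\times\Re^m$ such that $(w-w^*)^TF(w^*)\ge0$ for all $w\in\mathcal W$, where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.3}$$

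The alternating direction method (ADM) [4] updates $x$, $y$ and $\lambda$ in turn. He [7] showed that its subproblems can be simplified, down to single projections, if the sweep is treated as a prediction. The prediction supplies a vector $d$, and a correction along $-G^{-1}d$ moves towards the solution set in the $G$-norm. A notable feature of [7, Theorem 2.4] is that $G$ may be *any* positive definite matrix, unrelated to the subproblems. We ask how fast such a method can become when this freedom is fully used.

For the usual ADM, the general guarantee is sublinear [8]. Linear rates are known under smoothness and rank conditions [2, 5] or error bounds [9], and they depend on the corresponding constants. General sets $\mathcal X$ and $\mathcal Y$ do not satisfy these conditions. Strong convexity alone gives no linear rate independent of $m$ [13].

When $m$ is moderate, one can apply a cutting-plane method to the multiplier and solve an inner problem for each cut. The two costs then multiply. For strongly convex programs, Xu [17] obtains $O(m\sqrt\kappa\,|\ln\varepsilon|^3)$ evaluations in this way; see also [6]. Fomin and Gasnikov [3] recently showed that accurate inner solves can be avoided for convex-concave functions, in a model where centers of gravity are free. Alternatively, one can cut in the whole $(x,\lambda)$-space [10, 14, 16, 19]. The linear rate then depends on $n$, and the cost of a step is at least quadratic in $n$.

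This paper determines the best possible linear rate when $f$ is strongly monotone and Lipschitz continuous with condition number $\kappa$. Under Assumptions A1–A3 below, a single-loop ADM with variable $G$ reaches residual $\varepsilon$ within

$$O\big((\kappa+m)\ln(R/\varepsilon)\big) \tag{1.4}$$

predictions, where $R$ bounds the initial distance to a solution. The constant is absolute. The remaining work is (1.4) times $O(m(n+m))$; for $m\le n$, this factor is the cost of one multiplication by a dense $A$. The bound (1.4) is optimal for deterministic methods when $m\ge2$, $\varepsilon$ is small and $n$ is large.

Several ingredients come from earlier work. The volumetric function and the deletion of cuts with small leverage are due to Vaidya [16]; see also [1]. Adding a logarithmic barrier and a quadratic term follows [10]. Reference slacks, and the supporting inequality of the volumetric function at these slacks, are used in [19] to obtain quadratic work per cut. The new element is the treatment of the large block $x$. A cut dominated by its $x$-part is absorbed into a quadratic function whose curvature grows geometrically. Only $O(m)$ cuts are then stored, and $n$ disappears from the rate.

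Section 2 states the assumptions and some matrix facts. Section 3 gives the ADM scheme, and Section 4 its update form. The rate and the arithmetic cost are proved in Section 5, and the lower bound in Section 6. Section 7 concludes. Throughout, we write

$$u=(x,\lambda),\qquad u^*=(x^*,\lambda^*),\qquad \|v\|_G=\sqrt{v^TGv}.$$

## 2 Preliminaries

### 2.1 Assumptions on SVI$(\mathcal W,F)$

Divide $f$ and $g$ by a Lipschitz constant of $f$, and divide $A,B,b$ by a positive bound on $\|A\|$. All statements refer to this normalization.

- **A1.** $\|A\|\le1$. The mapping $f$ is $1$-Lipschitz and $(1/\kappa)$-strongly monotone on $\Re^n$, with $\kappa\ge1$ known. The mapping $g$ is monotone on $\mathcal Y$.
- **A2.** SVI$(\mathcal W,F)$ has a solution $w^*$ with $\|u^0-u^*\|\le R$, where $u^0$ and $R>0$ are given.
- **A3.** The subproblem (3.1b) always has a solution, which we can compute.

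If $g$ is also strongly monotone and Lipschitz continuous on its whole space, we may regard $(x,y)$ as the first block and take a trivial second block. Then A3 is void, and the problem is accessed only by operator values and projections, as in version C of [7].

**Definition 2.1.** A point $\tilde w\in\mathcal W$ is an *$\varepsilon$-solution* if there is $d=(p,q)\in\Re^n\times\Re^m$ with $\|d\|\le\varepsilon$ and

$$(w-\tilde w)^T\big\{F(\tilde w)-(p,0,q)\big\}\ge0,\quad\forall\,w\in\mathcal W. \tag{2.1}$$

In particular, an $\varepsilon$-solution satisfies $\|A\tilde x+B\tilde y-b\|\le\varepsilon$.

### 2.2 The volumetric function

Let $D=\mathrm{diag}(\bar\omega I_n,R^{-2}I_m)$ with $\bar\omega>0$, and let $d_j=(p_j,q_j)$, $j\in J$, be finitely many vectors. For a positive vector $r=(r_j)$, define

$$G[r]=D+\sum_{j\in J}\frac{d_jd_j^T}{r_j^2},\qquad V[r]=\frac12\ln\det\big(D^{-1}G[r]\big),\qquad \sigma_j=\frac{d_j^TG[r]^{-1}d_j}{r_j^2}. \tag{2.2}$$

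The numbers $\sigma_j\in[0,1]$ are the *leverages*. Logarithms of vectors are taken componentwise.

**Lemma 2.2.**

*a) As a function of $l=-\ln r$, $V$ has gradient $\sigma$ and a Hessian $Q$ with $0\preceq Q\preceq2I$. Moreover, $\chi^TQe\ge0$ whenever $\chi_j=\phi(e_j)$ for a nondecreasing function $\phi$ with $\phi(0)=0$.*

*b) Append a pair $(d,\rho)$ to the list, and put $t=d^TG[r]^{-1}d/\rho^2$. Then $V$ increases by $\frac12\ln(1+t)$, the new leverage is $t/(1+t)$, and the old leverages change by at most $t$ in the $\ell_1$-norm.*

*c) With $\theta_x=\sum_j\|p_j\|^2/(\bar\omega r_j^2)$ and $\theta_\lambda=R^2\sum_j\|q_j\|^2/r_j^2$, we have*

$$\sum_j\sigma_j\le m+\theta_x,\qquad 2V[r]\le m\ln(1+\theta_\lambda/m)+\theta_x .$$

*d) Multiplying $\bar\omega$ by a factor in $[1,3]$ decreases $V$ by at most $|J|$.*

**Proof.** Write $G=G[r]$, $a_j=d_j/r_j$ and $\Pi_{ij}=a_i^TG^{-1}a_j$. Since $\sum_ia_ia_i^T\preceq G$, every vector $a$ satisfies

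$$\sum_i(a_i^TG^{-1}a)^2\le a^TG^{-1}a. \tag{2.3}$$

Differentiation gives the gradient $\sigma$ and $Q=2(\mathrm{Diag}\,\sigma-\Pi\circ\Pi)\preceq2I$, where $\circ$ is the entrywise product. Hence

$$\chi^TQe=\sum_{i,j}\Pi_{ij}^2(\chi_i-\chi_j)(e_i-e_j)+2\sum_j\Big(\sigma_j-\sum_i\Pi_{ij}^2\Big)\chi_je_j .$$

By (2.3), every term is nonnegative. The case $\chi=e$ gives $Q\succeq0$, which completes a). Part b) follows from the Sherman–Morrison formula and (2.3).

Let $K=(a_i^TD^{-1}a_j)=K_x+K_\lambda$, split according to the two blocks. Then $2V=\ln\det(I+K)$ and $\Pi=K(I+K)^{-1}$. The matrices $K_x$ and $K_\lambda$ are positive semidefinite, have traces $\theta_x$ and $\theta_\lambda$, and $\operatorname{rank}K_\lambda\le m$. So the $(i+m)$-th largest eigenvalue of $K$ is at most the $i$-th largest of $K_x$. This gives the first bound in c). The second follows from

$$\ln\det(I+K)\le\ln\det(I+K_\lambda)+\operatorname{tr}K_x$$

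and the arithmetic-geometric mean inequality. In d), the new matrix $I+K$ is at least one third of the old one. □

## 3 The alternating direction scheme

The $x$-step below is explicit. As in Tseng's alternating minimization algorithm [15], it contains no penalty term.

**ADM-scheme.** Given $u=(x,\lambda)$:

1. Set

$$\tilde x=P_{\mathcal X}\big[x-\tfrac12(f(x)-A^T\lambda)\big]. \tag{3.1a}$$

2. Find $\tilde y\in\mathcal Y$ such that

$$(y'-\tilde y)^T\big\{g(\tilde y)-B^T[\lambda-(A\tilde x+B\tilde y-b)]\big\}\ge0,\quad\forall\,y'\in\mathcal Y. \tag{3.1b}$$

3. Set

$$q=A\tilde x+B\tilde y-b,\qquad\tilde\lambda=\lambda-q. \tag{3.1c}$$

One execution of (3.1) is a *prediction*. Its direction is

$$d(u)=(p,q),\qquad p=2(x-\tilde x)-\big(f(x)-f(\tilde x)\big)+A^Tq. \tag{3.2}$$

**Lemma 3.1.** *Let A1–A3 hold, and let $\tilde w$ be generated by (3.1) from $u$. Then $\tilde w$ is a $\|d(u)\|$-solution, and*

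$$(u-u^*)^Td(u)\ge\frac14\|d(u)\|^2+\frac1{4\kappa}\|x-x^*\|^2. \tag{3.3}$$

**Proof.** We have $f(\tilde x)-A^T\tilde\lambda-p=f(x)-A^T\lambda+2(\tilde x-x)$. The three parts of (3.1) therefore give the three parts of (2.1).

Put $w=w^*$ in (2.1). Using $(\tilde w-w^*)^TF(w^*)\ge0$ and A1, we get

$$p^T(\tilde x-x^*)+q^T(\tilde\lambda-\lambda^*)\ge\kappa^{-1}\|\tilde x-x^*\|^2.$$

Let $h=x-\tilde x$. By (3.2), $\|p-2h\|^2\le2\|h\|^2+2\|q\|^2$, that is,

$$p^Th\ge\tfrac14\|p\|^2+\tfrac12\|h\|^2-\tfrac12\|q\|^2 .$$

Adding these two inequalities and $q^T(\lambda-\tilde\lambda)=\|q\|^2$ yields

$$(u-u^*)^Td(u)\ge\tfrac14\|d(u)\|^2+\tfrac12\|h\|^2+\kappa^{-1}\|\tilde x-x^*\|^2 .$$

Now use $\kappa\ge1$ and $\|x-x^*\|^2\le2\|h\|^2+2\|\tilde x-x^*\|^2$. □

Sections 4 and 5 use the scheme only through this lemma.

## 4 A variable $G$-norm form based on the ADM-scheme

Let $\tau>0$ be a sufficiently small absolute constant. Until the end of Section 5.1, the constants in $O(\cdot)$ are absolute and do not depend on $\tau$.

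### 4.1 The merit function

Since $G$ varies, a merit function takes the place of the distance used in [7]. The method keeps:

- a current point $c=(c_x,c_\lambda)$;
- a quadratic function $\psi(u)$ with Hessian $\mathrm{diag}(\omega I_n,R^{-2}I_m)$, and a reference value $\bar\omega$ with $\bar\omega\le\omega\le3\bar\omega$;
- a list $J$ of cuts.

Cut $j$ comes from a prediction $d_j=d(u^j)$. It has a shift $\rho_j>0$, a reference slack $r_j>0$, and the slack

$$s_j(u)=\rho_j+d_j^T(u^j-u).$$

On the open polyhedron $\{u\mid s(u)>0\}$, put $e_j(u)=\ln(r_j/s_j(u))$ and

$$\Phi(u)=\psi(u)+V[r]+\sum_{j\in J}\Big\{\sigma_je_j(u)-\frac\tau4\ln\cosh e_j(u)+\tau\ln\frac{\rho_j}{s_j(u)}\Big\}. \tag{4.1}$$

The leverages are those at $r$, so they do not depend on $u$. With $a_j(u)=d_j/s_j(u)$, we have $\nabla e_j=a_j(u)$ and $\nabla^2e_j=a_j(u)a_j(u)^T$. Hence

$$\nabla\Phi(u)=\nabla\psi(u)+\sum_j\Big(\sigma_j+\tau-\frac\tau4\tanh e_j(u)\Big)a_j(u). \tag{4.2}$$

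In the Hessian, the coefficient of $a_j(u)a_j(u)^T$ is $\sigma_j+\tau-\frac\tau4(\tanh e_j+\cosh^{-2}e_j)\in[\tau/2,2]$. Therefore

$$\frac\tau2\,G[s(u)]\preceq\nabla^2\Phi(u)\preceq3\,G[s(u)]. \tag{4.3}$$

Write $\|\cdot\|_u$ for the $G[s(u)]$-norm and $\|\cdot\|_u^*$ for its dual. Since $\sum_ja_j(u)a_j(u)^T\preceq G[s(u)]$,

$$\Big\|\sum_jv_ja_j(u)\Big\|_u^*\le\|v\|,\qquad\sum_j\Big(\frac{s_j(u')}{s_j(u)}-1\Big)^2\le\|u'-u\|_u^2. \tag{4.4}$$

We call $c$ *centered* if $\|\nabla\Phi(c)\|_c^*\le\tau^4$.

### 4.2 The correction steps

**Lemma 4.1.** *Let $\Phi$ be any function satisfying (4.3). Suppose that $\delta:=\|\nabla\Phi(c)\|_c^*\le\tau^{3/2}$ and $\frac12G[s(c)]\preceq G\preceq2G[s(c)]$. Starting from $c$, a number of steps*

$$u\leftarrow u-\tfrac1{12}G^{-1}\nabla\Phi(u) \tag{4.5}$$

*that depends only on $\tau$ leads to a centered point $c'$. Both $c'$ and the minimizer of $\Phi$ are within $O(\delta/\tau)$ of $c$ in the norm $\|\cdot\|_c$, and*

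$$\Phi(c')\ge\min\Phi\ge\Phi(c)-O(\delta^2/\tau). \tag{4.6}$$

**Proof.** On the ball $\|u-c\|_c\le1/4$, (4.4) shows that $G[s(u)]$ and $G[s(c)]$ agree within a factor of $2$. There we have $\frac\tau8G\preceq\nabla^2\Phi\preceq12G$. Thus each step inside the ball multiplies $\|\nabla\Phi\|_{G^{-1}}$ by at most $1-\tau/96$.

By induction, the steps have total length $O(\delta/\tau)<1/4$ and stay in the ball. If continued, they converge to the minimizer. Convexity gives $\Phi(u)\ge\Phi(c)-\delta\|u-c\|_c$, and (4.6) follows. □

Larger changes of $\Phi$ are introduced in stages. Suppose that $\Phi$ and $\Phi^+$ satisfy (4.3), and that $\Phi^+-\Phi$ is a $\gamma$-Lipschitz function of the vector $\ln s(u)$, where $\gamma\ge\tau^3$.

**Continuation with parameter $\gamma$.** Put $T=\lceil\gamma/\tau^3\rceil$ and $\bar s=r$. For $i=1,\dots,T$:

1. Reset $\bar s_j$ to the current slack whenever the two differ by a factor of $\exp(1/10)$ or more.
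2. Apply Lemma 4.1 to $\Phi_i=\Phi+\frac iT(\Phi^+-\Phi)$ with $G=G[\bar s]$.

**Lemma 4.2.** *If $c$ is centered for $\Phi$, the continuation ends at a point $c^+$ centered for $\Phi^+$, and*

$$\Phi^+(c^+)\ge\Phi^+(c)-O(\gamma^2/\tau).$$

*It makes at most $k+O(\gamma^2/\tau^2)$ resets, where $k$ is the number of indices with $|e_j(c)|\ge1/20$.*

**Proof.** Let $c_i$ be the point after stage $i$, with $c_0=c$, and let $\Delta=\Phi^+-\Phi$. We have $\tau^3/2\le\gamma/T\le\tau^3$. By (4.4), each stage starts with $\delta\le\tau^4+\gamma/T\le2\gamma/T$. So Lemma 4.1 applies, and with (4.4) it gives

$$\sum_{i=1}^T\|\ln s(c_i)-\ln s(c_{i-1})\|=O(\gamma/\tau). \tag{4.7}$$

Hence $\Delta(c_i)\ge\Delta(c)-O(\gamma^2/\tau)$ for all $i$. By (4.6),

$$\Phi_i(c_i)\ge\Phi_{i-1}(c_{i-1})+\Delta(c_{i-1})/T-O\big(\gamma^2/(\tau T^2)\big).$$

Summing over $i$ proves the first assertion.

Disregard the first reset of each of the $k$ exceptional indices, and let $n_j$ count the other resets of index $j$. Each of these requires a further variation of $\ln s_j$ by at least $1/20$. By (4.7) and the triangle inequality, $(\sum_jn_j^2)^{1/2}=O(\gamma/\tau)$. Since the $n_j$ are integers, $\sum_jn_j\le\sum_jn_j^2=O(\gamma^2/\tau^2)$. □

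### 4.3 The update form

**Variable $G$-norm update form based on the ADM-scheme (3.1).**

Start with $c=u^0$, $J=\emptyset$, $\omega=\bar\omega=R^{-2}$ and $\psi(u)=\frac12(\|u-u^0\|^2/R^2-1)$. Repeatedly perform the first of the following steps that applies.

1. *Refresh.* If $I=\{j\mid|e_j(c)|\ge1/20\}$ is nonempty, multiply $r_j$ by $\exp(-\tau^3\operatorname{sign}e_j(c))$ for all $j\in I$. Run the continuation with $\gamma=3\tau^3\sqrt{|I|}$.

2. *Rescale.* If $\omega\ge2\bar\omega$, set $\bar\omega=\omega$. Run the continuation with $\gamma=\sqrt{|J|+1}$, using the new $D$ in all norms.

3. *Enforce.* If $s_j(c)<(1-\tau^2)\rho_j$ for some $j$, choose one such $j$ and add $\tau^4(\rho_j-s_j(u))/s_j(c)$ to $\psi(u)$.

4. *Delete.* If $\sigma_j<\tau^3$ for some $j$, remove one such cut.

5. *Predict.* Compute $\tilde w$ and $d=(p,q)=d(c)$ by (3.1)–(3.2). Stop if $d=0$. Otherwise put $\rho=\|d\|_{G[r]^{-1}}/\tau$ and $\nu=\sqrt{\bar\omega}\,\|d\|$.
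   - (a) If $\|p\|^2\le\tau^4\bar\omega\rho^2$, append the cut with $u^j=c$, $d_j=d$ and $r_j=\rho_j=\rho$.
   - (b) If (a) fails and $\nu\ge1$, add $\dfrac{\tau^4\bar\omega}\nu\Big\{d^T(u-c)+\dfrac14\|d\|^2\Big\}$ to $\psi(u)$.
   - (c) If (a) fails and $\nu<1$, add $\tau^4\bar\omega\Big\{d^T(u-c)+\dfrac1{4\kappa}\|x-c_x\|^2\Big\}$ to $\psi(u)$.

After Step 3, 4 or 5, center $c$ by (4.5), with $G=G[r]$ for the updated list.

The method does not depend on $\varepsilon$. Since $\|d\|$ is computed at each prediction, an $\varepsilon$-solution is recognized as soon as $\|d\|\le\varepsilon$.

## 5 Convergence rate and cost

### 5.1 Progress of one step

Only Step 5(c) changes $\omega$. It adds $\tau^4\bar\omega/(2\kappa)$ at a moment when $\omega<2\bar\omega$. Thus $\bar\omega\le\omega\le3\bar\omega$ always holds, and $\bar\omega$ never decreases.

**Lemma 5.1.** *For sufficiently small $\tau$, every step ends at a centered point. The change of $\Phi(c)$ over a step, including its correction, is at least the following.*

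| Step | 1 | 2 | 3 | 4 | 5(a) | 5(b) | 5(c) |
|---|---|---|---|---|---|---|---|
| Change | $\tau^4\lvert I\rvert/200$ | $-O((\lvert J\rvert+1)/\tau)$ | $\tau^6/2$ | $-\tau^2/8$ | $\tau^2/4$ | $\tau^4/8$ | $-1$ |

**Proof.** The initial point is centered. Suppose that $c$ is centered before a step, and let $\Delta=\Phi^+-\Phi$ be the change of the function.

*Step 1.* Let $e=e(c)$. Put $\chi_j=\operatorname{sign}e_j$ for $j\in I$, and $\chi_j=0$ otherwise. The step replaces $l=-\ln r$ by $l+\tau^3\chi$. By Lemma 2.2 a), $\sigma$ changes by at most $2\tau^3\sqrt{|I|}$ in norm. Since $\tanh$ is $1$-Lipschitz, $\Delta$ is $\gamma$-Lipschitz in $\ln s(u)$. The same lemma gives

$$\frac d{dt}\Big\{V(l+t\chi)+\sigma(l+t\chi)^T(e-t\chi)\Big\}=\chi^TQ(l+t\chi)(e-t\chi)\ge-2t|I| .$$

For $j\in I$, the term $\ln\cosh e_j$ decreases by at least $\tau^3\tanh(1/20-\tau^3)\ge\tau^3/30$. Hence $\Delta(c)\ge(\tau^4/120-\tau^6)|I|$. By Lemma 4.2, the continuation loses only $O(\tau^5|I|)$.

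In all remaining steps, $|e_j(c)|<1/20$ for every $j$. So $G[r]$ and $G[s(c)]$ agree within the factor $\exp(1/10)$, both before and after the change of data.

*Step 2.* Increasing $D$ decreases the dual norm, so $c$ stays centered for the old function. Both functions satisfy (4.3) with the new $D$. Only $V$ and $\sigma$ change, and each $\sigma_j$ changes by at most $1$. Thus $\Delta$ is $\gamma$-Lipschitz in $\ln s(u)$, and $\Delta(c)\ge-2|J|$ by Lemma 2.2 d). Now apply Lemma 4.2.

For Steps 3–5 we bound $\Delta(c)$ and the new gradient norm $\delta$ at $c$. Lemma 4.1 then applies, with a loss of $O(\delta^2/\tau)$.

*Step 3.* Here $\Delta(c)\ge\tau^6$ and $\nabla\Delta=\tau^4a_j(c)$. So $\delta\le2\tau^4$, and the loss is $O(\tau^7)$.

*Step 4.* Read Lemma 2.2 b) backwards, with $t=\sigma_j/(1-\sigma_j)\le2\tau^3$. Both $V$ and the remaining leverages, in the $\ell_1$-norm, change by $O(\tau^3)$. As Step 3 does not apply, $\tau\ln(\rho_j/s_j(c))\le2\tau^3$. Hence $\Delta(c)\ge-O(\tau^3)$.

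Also $\|a_j(c)\|_c^*=O(\tau^{3/2})$. So the deletion increases dual norms by a factor of at most $2$, and (4.2) and (4.4) give $\delta=O(\tau^{5/2})$. The total decrease is $O(\tau^3)\le\tau^2/8$.

*Step 5(a).* Lemma 2.2 b) applies with $t=\tau^2$. The new summand of (4.1) vanishes at $c$. Therefore

$$\Delta(c)\ge\tfrac12\ln(1+\tau^2)-\tau^2/20\ge\tau^2/3 .$$

The new term of (4.2) has coefficient $O(\tau)$ and a vector of dual norm $O(\tau)$. By (4.4), the old terms change by at most $\tau^2$ in the dual norm. So $\delta=O(\tau^2)$, and the loss is $O(\tau^3)$.

*Steps 5(b) and 5(c).* Since the test in (a) fails,

$$\|d\|_{G[r]^{-1}}=\tau\rho<\frac{\|p\|}{\tau\sqrt{\bar\omega}}\le\frac\nu{\tau\bar\omega}.$$

In both cases $\nabla\Delta(c)=\tau^4\bar\omega\,d/\max\{1,\nu\}$. So $\delta=O(\tau^3)$, and the loss is $O(\tau^5)$. Finally, $\Delta(c)=\tau^4\nu/4\ge\tau^4/4$ in (b), and $\Delta(c)=0$ in (c). □

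**Lemma 5.2.** *The list always satisfies $|J|\le M:=3m/\tau^3$. As long as all computed directions have norm greater than $\varepsilon$, we have after every step*

$$\Phi(c)-1\le\Phi(u^*)\le\frac m2\ln\Big(1+\frac{16MR^2}{m\varepsilon^2}\Big)+m. \tag{5.1}$$

**Proof.** By the test in Step 5(a), every stored cut satisfies

$$\|p_j\|^2\le\tau^4\bar\omega\rho_j^2 . \tag{5.2}$$

The list grows only in Step 5. At that moment Steps 1, 3 and 4 do not apply, so $r_j\ge\rho_j/\sqrt2$ and $\sigma_j\ge\tau^3$ for all $j$. Lemma 2.2 c) gives $\tau^3|J|\le m+2\tau^4|J|$. Hence $|J|\le2m/\tau^3$ before the insertion, and $|J|\le M$ after it.

By (3.3),

$$s_j(u^*)\ge\rho_j+\tfrac14\|d_j\|^2. \tag{5.3}$$

Initially $\psi(u^*)\le0$ by A2. Every function added to $\psi$ is nonpositive at $u^*$, by (5.3) in Step 3 and by (3.3) in Step 5. So $\psi(u^*)\le0$ throughout. The last two terms of each summand in (4.1) are also nonpositive at $u^*$. The convexity in Lemma 2.2 a) now yields

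$$\Phi(u^*)\le V[r]+\sigma^Te(u^*)\le V[s(u^*)].$$

Apply Lemma 2.2 c) with $s(u^*)$ in place of $r$. By (5.2) and (5.3), $\theta_x\le\tau^4M\le m$ and $\theta_\lambda\le16MR^2/\varepsilon^2$. This proves the second inequality in (5.1). The first follows from (4.6), because $c$ is centered. □

### 5.2 The linear rate

We now fix $\tau$. The letter $C$ denotes absolute constants, which may depend on this choice.

**Theorem 5.3.** *Let A1–A3 hold, let $0<\varepsilon\le R/2$, and put $\ell=\ln(R/\varepsilon)$. Within $C(\kappa+m)\ell$ steps, and hence within as many predictions, the method reaches a point $c$ with $\|d(c)\|\le\varepsilon$. The prediction from the first such point is an $\varepsilon$-solution, and*

$$\|c_x-x^*\|^2\le C\kappa\sqrt{(\kappa+m)\ell}\;R\,\varepsilon. \tag{5.4}$$

**Proof.** Consider any finite initial part of the run in which all computed directions have norm greater than $\varepsilon$.

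Step 5(c) requires $\bar\omega<\varepsilon^{-2}$, so $R^{-2}\le\omega\le3\varepsilon^{-2}$ throughout. Each Step 5(c) multiplies $\omega$ by at least $1+\tau^4/(4\kappa)$. There are therefore at most $C\kappa\ell$ of them. Each Step 2 at least doubles $\bar\omega$, so there are at most $C\ell$ of those. By Lemmas 5.1 and 5.2, these two kinds of steps together decrease $\Phi(c)$ by at most $C(\kappa+m)\ell$.

Let $N_1$ be the sum of $|I|$ over all Steps 1. Let $N_3,N_4,N_a,N_b$ count Steps 3, 4, 5(a) and 5(b). A deleted cut was inserted earlier, so $N_4\le N_a$. Initially $\Phi(c)=-1/2$, and by (5.1) we always have $\Phi(c)\le Cm\ell$. Summing Lemma 5.1 gives

$$\frac{\tau^4}{200}N_1+\frac{\tau^6}2N_3+\frac{\tau^2}8N_a+\frac{\tau^4}8N_b\le C(\kappa+m)\ell. \tag{5.5}$$

This bounds the number of steps. By Lemma 3.1, the first direction of norm at most $\varepsilon$ comes with an $\varepsilon$-solution.

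Let $c^\circ$ minimize $\Phi$ at that moment. The same summation and (4.6) give $\Phi(c^\circ)\ge-C(\kappa+m)\ell$. Since $\nabla^2\Phi\succeq R^{-2}I$, (5.1) implies $\|u^*-c^\circ\|^2\le CR^2(\kappa+m)\ell$. Lemma 4.1 gives $\|c-c^\circ\|\le R$. By (3.3), $\|c_x-x^*\|^2\le4\kappa\varepsilon\|c-u^*\|$, and (5.4) follows. □

**Corollary 5.4.** *Let A1–A3 hold, and let $d^1,d^2,\dots$ be the computed directions. For $k\ge C(\kappa+m)$, unless the method has stopped at an exact solution,*

$$\min_{i\le k}\|d^i\|\le R\exp\Big(-\frac k{C(\kappa+m)}\Big).$$

**Proof.** Take the right-hand side as $\varepsilon$ in Theorem 5.3. □

### 5.3 The arithmetic cost

We count exact real operations, including square roots. Evaluations of $f$, projections onto $\mathcal X$, and the computation of $\tilde y$ and $B\tilde y$ are charged to the predictions.

**Theorem 5.5.** *The run in Theorem 5.3 can be carried out with $Cm(n+m)(\kappa+m)\ell$ further operations and $Cm(n+m)$ stored numbers.*

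**Proof.** Call $Cm(n+m)$ operations a *unit*. Let $E$ be the matrix with columns $d_j$; it has at most $Cm$ columns. We store $E$ and

$$W=\big(\mathrm{Diag}(r)^2+E^TD^{-1}E\big)^{-1}.$$

By the Woodbury formula,

$$G[r]^{-1}=D^{-1}-D^{-1}EWE^TD^{-1},\qquad\sigma_j=1-r_j^2W_{jj}.$$

Each of the following therefore costs one unit:

- multiplying by $A$, $A^T$ or $G[r]^{-1}$;
- evaluating (4.2), where $\tanh e_j=(r_j^2-s_j^2)/(r_j^2+s_j^2)$;
- updating $W$ after a change of one $r_j$, an insertion or a deletion.

The value of $\Phi$ is never needed. The matrix $G[\bar s]$ is handled in the same way, starting from a copy of $W$.

Steps 3–5 thus cost at most $C$ units each. By Lemma 4.2, Step 1 has at most $C|I|$ changes of $r$, stages and resets, so it costs $C|I|$ units. Step 2 recomputes $W$ and has at most $Cm$ stages and resets, so it costs $Cm$ units; it occurs at most $C\ell$ times. By (5.5), the total is $C(\kappa+m)\ell$ units. □

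## 6 Optimality of the rate

Consider deterministic methods that know $A,B,b,\mathcal Y,g,\kappa,R$ and $u^0$, and may compute without limit. They access $f$ and $\mathcal X$ only by *calls*, each of which returns $f(x)$ or $P_{\mathcal X}(x)$ at a chosen point.

**Theorem 6.1.** *Let $m\ge2$, $\kappa\ge1$, $\ell=\ln(R/\varepsilon)\ge20\ln(10(\kappa+m))$ and $n\ge(\kappa+m)\ell$. For every such method there is a problem satisfying A1–A3 on which it does not return an $\varepsilon$-solution within $(\kappa+m)\ell/300$ calls.*

The term $\kappa\ell$ is classical in nature [11, 18]; we include a short proof. For the term $m\ell$ we use a homogeneous version of the nested-box construction of [12]. The additional task is to make it resist projections, which can reveal more than separating hyperplanes.

**Lemma 6.2.** *Let $m\ge2$ and $S\ge1$ be integers, $N=S(m-1)$ and $\vartheta=36^{-S}/(2N\sqrt m)$. Suppose that $z_1,\dots,z_N\in\Re^m$ are presented one at a time. After seeing $z_k$, one can choose a nonempty finite subset $V_k$ of the unit ball with the following properties. Put*

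$$h_k=\max\{z_k^Tv\mid v\in V_1\cup\dots\cup V_k\},\qquad O_k=\{\eta\mid\|\eta\|\le1,\ z_j^T\eta\le h_j-\vartheta\|z_j\|\ \ \forall\,j\le k\}.$$

*a) $O_k$ contains $V_i$ for all $i>k$, and it contains the ball of radius $\vartheta$ about $0$.*

*b) Every point of $\operatorname{conv}(V_1\cup\dots\cup V_N)$ has norm at least $\vartheta$.*

**Proof.** Identify vectors with linear forms in $z=(z^0,z')\in\Re\times\Re^{m-1}$. We use phases $j=0,\dots,S-1$ of $m-1$ rounds each. Phase $j$ has a center $c_j\in\Re^{m-1}$, with $c_0=0$. Put

$$\theta_j=\tfrac129^{-j},\qquad a(z)=4^{-j}z^0,\qquad b(z)=z'-z^0c_j,\qquad\nu_j(z)=\theta_j\big(|a(z)|+\|b(z)\|_\infty\big).$$

In the first round of the phase, issue all the forms $\theta_j(\pm b_i-a)$. In every round $k$, choose an index $i$, not yet used in this phase, with the largest $|b_i(z_k)|$. Choose $\varsigma_i=\pm1$ with $\varsigma_ib_i(z_k)\ge0$, and issue $\theta_j(\varsigma_ib_i+a/4)$. At the end of the phase, set $c_{j+1}=c_j-\frac584^{-j}\varsigma$. The set $V_k$ consists of the forms issued in round $k$, multiplied by $1-k/(2N)$.

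Every form of phase $j$ is bounded in absolute value by $\nu_j$. The definitions give $\nu_{j+1}\le\nu_j/9$ and $\nu_0(z)\le\|z\|$. So all $V_k$ lie in the unit ball. Since $\|c_j\|_\infty\le1$, we also have $\nu_j(z)\ge36^{-j}\|z\|/(2\sqrt m)$.

Let round $k$ belong to phase $j$, and let $H$ be the largest value at $z_k$ of the unscaled forms issued so far. Then $H\ge\theta_j(\|b(z_k)\|_\infty-a(z_k))$ and $H\ge\theta_ja(z_k)/4$. If $a(z_k)\le0$, use the first bound alone. Otherwise combine the two with weights $1/9$ and $8/9$. In both cases,

$$H\ge\nu_j(z_k)/9\ge4N\vartheta\|z_k\|.$$

Later forms of the same phase have value at most $H$ at $z_k$, by the choice of $i$. Forms of later phases have value at most $\nu_j(z_k)/9\le H$. After scaling, $h_k\ge(1-\frac k{2N})H$, while all later values are at most $(1-\frac{k+1}{2N})H$. The gap and $h_k$ itself are both at least $2\vartheta\|z_k\|$. This proves a).

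Now take $z=(1,c_S)$. In phase $j$ we have $4^j\varsigma_ib_i(z)\in[-\frac78,-\frac38]$ for all $i$. Hence each scaled form of that phase has value at most $-\theta_j4^{-j}/16\le-36^{-S}$ at $z$. Since $\|z\|\le\sqrt m$, b) follows. □

**Proof of Theorem 6.1.** Write $x=(\xi,\eta)\in\Re^{n-m}\times\Re^m$. Take $Ax=\eta$, $B=0$, $b=0$, $\mathcal Y=\{0\}$, $g=0$ and $u^0=0$. We construct $f$ or $\mathcal X$ while answering the calls. The bound on $n$ leaves room for all the orthonormal vectors chosen below.

*Case 1: $\kappa>m$.* Let $\mathcal X=\Re^n$ and

$$f(\xi,\eta)=\big(T\xi-(R/\kappa)e_1,\ \eta\big),\qquad Te_i=\kappa^{-1}e_i+\tfrac14(e_{i+1}-e_{i-1}).$$

Here $e_1,\dots,e_{n-m}$ is an orthonormal basis, and $e_0=e_{n-m+1}=0$. Since $\kappa>2$, A1–A3 hold.

Fix $e_1$. At the $i$-th evaluation, choose $e_{2i}$ so that the $\xi$-part of the query lies in the span of $e_1,\dots,e_{2i}$, and then choose $e_{2i+1}$. This determines the answer. Treat the output as one more query. After $N$ evaluations, its $\xi$-part lies in the span of $e_1,\dots,e_k$, where $k=2N+2$.

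Define $v=\sum_{i=1}^{k+1}v_ie_i$ by $v_0=0$, $v_1=1$ and $v_{i+1}=v_{i-1}-4v_i/\kappa$. Then $v^TTe_i=0$ for $i\le k$, and

$$\|v\|\le\sqrt{k+1}\,(1+4/\kappa)^k\le\sqrt\kappa\,\exp(5k/\kappa).$$

The residual of the output is at least $R/(\kappa\|v\|)$. An $\varepsilon$-solution therefore requires $5k/\kappa\ge\ell-\frac32\ln\kappa\ge0.9\,\ell$. This gives $N\ge\kappa\ell/20>(\kappa+m)\ell/300$.

*Case 2: $\kappa\le m$.* Let $f(x)=x$ and $S=\lfloor\ell/36\rfloor\ge1$. Take $N$ and $\vartheta$ from Lemma 6.2. Then $N\ge m\ell/144$, so it suffices to defeat $N$ projections. Put

$$t=\frac\vartheta{10(N+1)},\qquad a=\frac1{2\sqrt{N+1}},\qquad\bar\beta=\frac\vartheta{4N}.$$

Scaling $\mathcal X$ scales solutions and residuals alike, so we may assume $R=1/(t\vartheta)$. Using $N+1\le Sm$ and $S^3\le4^S$, we get $t\vartheta\ge\exp(-9S)/(40m^4)$. The assumption on $\ell$ then gives $(t\vartheta)^2/2\ge\exp(-0.9\,\ell)$. Hence

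$$\varepsilon<t\vartheta/2. \tag{6.1}$$

Let $(\hat\xi_k,z_k)$ be the $k$-th point to be projected. Present $z_k$ to Lemma 6.2. Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $\hat\xi_1,\dots,\hat\xi_k$. At the end, choose a unit vector $e_{N+1}$ orthogonal to all these vectors and to the $\xi$-part of the output. Let $O_{N+1}$ be the ball of radius $\vartheta$ about $0$.

Define $\mathcal X$ as the set of all points

$$\Big(\sum_{i=1}^{N+1}\xi_ie_i,\ \ t\sum_{j=1}^N\alpha_jv_j+t\sum_{j=1}^{N+1}\beta_jo_j\Big),\qquad v_j\in\operatorname{conv}V_j,\quad o_j\in O_j .$$

The weights $\alpha_j,\beta_j$ are nonnegative, have total sum $1$, and satisfy

$$\beta_j\le\bar\beta\quad(j\le N),\qquad a\Big(\sum_{j>i}\alpha_j+\sum_{j\ge i}\beta_j\Big)\le\xi_i\le a\quad(i\le N+1). \tag{6.2}$$

This is a compact convex subset of the unit ball. Let $\mathcal X_k$ be the subset with $\alpha_j=\beta_j=\xi_j=0$ for $j>k$. It is known at call $k$. We answer that call by the projection $(\xi^k,\eta^k)$ onto $\mathcal X_k$.

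We claim that this answer is also the projection onto $\mathcal X$. Put $\pi=\hat\xi_k-\xi^k$, $\zeta=z_k-\eta^k$ and $\pi_i=\pi^Te_i$. Then $\pi_i=0$ for $i>k$. The answer maximizes $\pi^T\xi+\zeta^T\eta$ over $\mathcal X_k$, and we must show that it does so over $\mathcal X$. For fixed weights, the maximum of this function is

$$a\sum_i\pi_i^++\sum_j\alpha_j\mathsf A_j+\sum_j\beta_j\mathsf B_j,$$

where $\pi_i^\pm=\max\{\pm\pi_i,0\}$ and

$$\mathsf A_j=t\max_{v\in V_j}\zeta^Tv-a\sum_{i<j}\pi_i^-,\qquad\mathsf B_j=t\max_{o\in O_j}\zeta^To-a\sum_{i\le j}\pi_i^- .$$

By Lemma 6.2 a), $\mathsf A_j\le\mathsf B_k$ and $\mathsf B_j\le\mathsf B_k$ for $j>k$. It is therefore enough to prove

$$\mathsf B_k\le\max_{j\le k}\mathsf A_j, \tag{6.3}$$

because all weights with index above $k$ can then be moved, without loss, to one $\alpha_j$ with $j\le k$.

Suppose first that $\|z_k\|\ge2t/\vartheta$. Let $v$ attain $h_k$. Since $\|\eta^k\|\le t$, every $o\in O_k$ satisfies $\zeta^T(o-v)\le-\vartheta\|z_k\|+2t\le0$. This gives (6.3).

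Suppose next that $\|z_k\|<2t/\vartheta$, so that $\|\zeta\|\le3t/\vartheta$. On $\mathcal X_k$, the weights $\alpha_j$ have a positive sum. If (6.3) failed, every maximizer over $\mathcal X_k$ would thus have $\beta_k=\bar\beta$. By (6.2) and $e_k\perp\hat\xi_k$, we would get $\pi_k^-\ge a\bar\beta$. But then

$$\mathsf B_k-\mathsf A_k\le2t\|\zeta\|-a^2\bar\beta\le\frac{6\vartheta}{100(N+1)^2}-\frac\vartheta{16N(N+1)}<0,$$

a contradiction. The claim is proved.

It remains to check A2 and the residual. Taking $\beta_{N+1}=1$ shows that $A\mathcal X$ contains the ball of radius $t\vartheta$ about $0$. So the minimization of $\frac12\|x\|^2$ over $\mathcal X$ subject to $\eta=0$ has a solution $x^*$ and a multiplier $\lambda^*$. For all $x\in\mathcal X$ we have $\frac12\|x\|^2-\eta^T\lambda^*\ge0$, whence $t\vartheta\|\lambda^*\|\le1/2$. Therefore $\|u^*\|\le1+1/(2t\vartheta)\le R$.

If the output $\tilde x$ belongs to $\mathcal X$, then $\xi_{N+1}=0$, and so $\beta_{N+1}=0$. The other $\beta_j$ sum to at most $\vartheta/4$. By Lemma 6.2 b),

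$$\|A\tilde x\|\ge t\big((1-\vartheta/4)\vartheta-\vartheta/4\big)\ge t\vartheta/2 .$$

By (6.1), the output is not an $\varepsilon$-solution. □

## 7 Conclusions

For structured VIs with a primal-dual solution, one strongly monotone Lipschitz block and a solvable second subproblem, updating the matrix $G$ gives the linear rate $1-\Theta(1/(\kappa+m))$ for the smallest residual. In large dimension and for $m\ge2$, this is the best worst-case rate of any deterministic method that uses operator values and projections. It requires no rank condition, polyhedrality or error bound, and the additional work and storage are linear in $n$.

The absolute constants produced by our analysis are large, and we have not studied rounding errors. The lower bound does not cover randomized methods.

## References

[1] D. S. Atkinson and P. M. Vaidya, A cutting plane algorithm for convex programming that uses analytic centers, *Mathematical Programming* 69 (1995), 1–43.

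[2] W. Deng and W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, *Journal of Scientific Computing* 66 (2016), 889–916.

[3] I. Fomin and A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441, 2026.

[4] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Computers and Mathematics with Applications* 2 (1976), 17–40.

[5] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, *IEEE Transactions on Automatic Control* 62 (2017), 532–544.

[6] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa, Solving smooth min-min and min-max problems by mixed oracle algorithms, arXiv:2103.00434, 2021.

[7] B. S. He, Convergence of alternating directions like methods for linearly constrained structured variational inequalities, *Advanced Modeling and Optimization* 13 (2011), no. 2.

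[8] B. S. He and X. M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM Journal on Numerical Analysis* 50 (2012), 700–709.

[9] M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Mathematical Programming* 162 (2017), 165–199.

[10] Y. T. Lee, A. Sidford and S. C.-W. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, arXiv:1508.04874, 2015.

[11] A. S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992), 153–175.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming* 185 (2021), 1–35.

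[14] A. Rodomanov and Yu. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, arXiv:2106.13340, 2021.

[15] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM Journal on Control and Optimization* 29 (1991), 119–138.

[16] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Mathematical Programming* 73 (1996), 291–341.

[17] Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282, 2020.

[18] J. Zhang, M. Hong and S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Mathematical Programming* 194 (2022), 901–935.

[19] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
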